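\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RV}{R_{\mathrm{VAMP}}}
\newcommand{\RI}{R_{\mathrm{IT}}}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}

\title{Sparse superposition codes with block rotational invariant coding matrices: best thresholds and the optimal spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sparse superposition codes with a rotational invariant coding matrix, Hou, Liu, Fu and Barbier \cite{hou} found that the VAMP threshold at large section size is at most $\snr/(2(1+\snr))$ nats, and that the flat spectrum is best. We determine how far this can be improved when the power allocation stays uniform but invariance is required only within each of $K$ blocks of columns. We work on the gaussian channel in the large section size limit. For a prescribed compactly supported spectrum, the best threshold over all such ensembles is the smaller of its information-theoretic threshold and $\snr/(2(1+\snr\,\lambda_-))$, where $\lambda_-$ is the lower edge of the non-zero spectrum. The flat spectrum therefore gains nothing from the blocks, while small perturbations of it approach capacity. We then compute, for every shape of a nearly flat spectrum, the number of blocks or decoding rounds needed near capacity, with the exact leading constant. This cost has a unique minimizer: at every $\snr$, the optimal rescaled spectrum is Student's law with five degrees of freedom. The resulting gap to capacity is asymptotic to $(c/K)^{2/3}$ with $c$ explicit. The thresholds are attained by a hard-decision form of VAMP, and are exceeded by no decoder that accesses the Haar factors of the $M\times N$ matrix through $o(M/\ln N)$ matrix-vector products.
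\end{abstract}

\section{Introduction and setting}

Sparse superposition (SS) codes approach the capacity of the gaussian channel under efficient decoding, using either power allocation \cite{joseph} or spatial coupling \cite{barbier,rush}. Hou, Liu, Fu and Barbier \cite{hou} proposed to design the spectrum of a rotational invariant matrix instead, and to decode by vector approximate message-passing (VAMP) \cite{rangan}. Their ``spectral criterion'' says that at large section size the flat spectrum alone achieves capacity, and that it also maximizes the algorithmic threshold. They asked what happens when spectral design is combined with other structures. In this paper we answer this for uniform power allocation and matrices that are rotational invariant by blocks of columns. The spectrum and the singular vectors can then be designed separately, and the flat spectrum ceases to be the right choice.

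The closest earlier results are the following. Xu et al.\ \cite{xu} proved the VAMP threshold formula of \cite{hou}, and showed that a non-uniform power allocation comes within $\Delta$ of capacity in $O(\Delta^{-1})$ iterations. With uniform power, the band matrices of \cite{rush} do so in $O(\Delta^{-2})$ iterations. Threshold saturation for matrices that are invariant by blocks of \emph{rows}, a different class from ours, is studied in \cite{takeuchi,liu}. For LDPC codes, the speed of the decoding wave is analysed in \cite{aref,elkhatib} and tuned in \cite{schmalen}, and \cite{sason} bounds the number of iterations from below. We know of no earlier work that optimizes over the singular vectors for a given spectrum, or that identifies an optimal spectrum.

All our results are proved. We borrow the use of a potential from \cite{yedla}, the estimate of the cost of an interface from the gradient theory of phase transitions \cite{modica}, and the conditioning of a Haar matrix on its past products from \cite{rangan}. Our converse for general decoders belongs to the line of query lower bounds \cite{simchowitz,celentano}. It does not cover all polynomial-time algorithms.

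Rates are in nats. The \emph{message} $\bv x$ has $L$ sections of size $B$, each with a single $1$ at an independent uniform position. We set $N=LB$ and $R=L\ln B/M$. The decoder receives $\bv y=\bv A\bv x+\bv z\in\mathbb R^M$ with $\bv z\sim\mathcal N(0,\sigma^2\bv I)$. We write
\[
\snr=\sigma^{-2},\qquad \tau=1+\snr,\qquad C=\tfrac12\ln\tau,\qquad R_0=\frac{\snr}{2\tau},
\]
so that $R_0$ is the bound of \cite{hou}. In a \emph{$K$-block ensemble} the sections form $K$ groups of sizes $L_k$. With $N_k=L_kB$,
\[
\bv A=[\bv A_1,\dots,\bv A_K],\qquad \bv A_k=\sqrt B\,\bv F_k\bv O_k,\qquad \bv S_k:=\bv F_k\bv F_k^\intercal .
\]
Here the $\bv F_k\in\mathbb R^{M\times N_k}$ are deterministic with bounded operator norms, and the $\bv O_k$ are independent and Haar distributed on $\mathcal O(N_k)$. The $\bv S_k$ need not commute. We let $L,B\to\infty$ at arbitrary relative speed with $K,R,\snr$ fixed; limits in $K$ are taken afterwards.

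\emph{Uniform power} is part of the definition: $L_k/L$ and $\tr\bv S_k/M$ have the same limit $r_k>0$. All columns then have expected squared norm $(1+o(1))M/L$. The \emph{spectrum} $\rho$ is the limiting eigenvalue law of $B^{-1}\bv A\bv A^\intercal=\sum_k\bv S_k$. It has mean $1$ and may have an atom at $0$. The case $K=1$ is that of \cite{hou}, and diagonal $\bv S_k$ give the Haar analogues of spatially coupled matrices. As in \cite{hou}, we set
\[
\RI(\rho)=\tfrac12\int\ln(1+\snr\,\lambda)\,d\rho(\lambda)\le C .
\]

\section{The block VAMP decoder}

For a set $J$ of undecoded blocks and $k\in J$, define
\begin{equation}\label{Rk}
\bv T_J=\sigma^2\bv I+\sum_{i\in J}\bv S_i,\qquad R_k(J)=\lim\frac{\tr(\bv S_k\bv T_J^{-1})}{2\tr\bv S_k}.
\end{equation}
We assume that these limits exist, which is always so along a subsequence. Algorithm~1 alternates the LMMSE step of VAMP with a hard decision, in the manner of \cite{joseph}. It uses two matrix-vector products per block. Its performance is measured by the section error rate (SER), the fraction of wrongly decoded sections.

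\begin{algorithm}[h]
\caption{Hard-decision block VAMP}
\begin{algorithmic}[1]
\STATE Initialize $J=\{1,\dots,K\}$ and $\bv r=\bv y$.
\WHILE{$J'=\{k\in J:R_k(J)>R\}$ is not empty}
\STATE For $k\in J'$, let $\hat{\bv x}_k$ select the largest entry in each section of $\bv A_k^\intercal\bv T_J^{-1}\bv r$.
\STATE $\bv r\leftarrow\bv r-\sum_{k\in J'}\bv A_k\hat{\bv x}_k$ and $J\leftarrow J\setminus J'$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{State evolution and potential analyses}

\emph{State evolution}\ \ The sets visited by Algorithm~1 follow the deterministic state evolution (SE)
\[
J_0=\{1,\dots,K\},\qquad J_{t+1}=\{k\in J_t:R_k(J_t)\le R\}.
\]
For diagonal $\bv S_k$ this is the large section size SE of \cite{rush}. We say that SE \emph{ends within $n$ rounds} if $J_n=\emptyset$. It ends within $K$ rounds whenever $R$ is below the \emph{algorithmic threshold}
\[
\RV:=\min_{J\ne\emptyset}\ \max_{k\in J}R_k(J).
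\]
For $K=1$ this is $\frac12\int\lambda(\sigma^2+\lambda)^{-1}d\rho$, the formula of \cite{hou}.

\emph{Potential analysis}\ \ A \emph{schedule} of length $n$ is a family of bounded random variables $t_0\ge\dots\ge t_n=1$ with $\E t_0=\tau$. An outcome represents a row, and $t_k$ is the noise plus interference left on that row after $k$ stages, in units of $\sigma^2$. The spectrum of the schedule is the law of $(t_0-1)/\snr$. The schedule \emph{supports} the rate $R$ if every stage has a non-negative \emph{surplus}:
\begin{equation}\label{surplus}
\E\Big[(t_{k-1}-t_k)\Big(\frac1{2t_{k-1}}-\frac R{\snr}\Big)\Big]\ge0 .
\end{equation}
Introduce
\[
\phi_R(t)=\tfrac12\ln t-\frac{R}{\snr}(t-1),\qquad \psi(u)=\tfrac12(u-1+e^{-u}),
\]
and note that $0\le\psi(u)\le u^2/4$ for $u\ge0$. Define the potential $\Phi_k=\E\phi_R(t_k)$ and the dissipation $d_k=\E\psi(\ln(t_{k-1}/t_k))$. The surplus equals $\Phi_{k-1}-\Phi_k-d_k$, so \eqref{surplus} reads
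\begin{equation}\label{dissip}
\Phi_{k-1}-\Phi_k\ge d_k,\qquad\text{where }\Phi_0=\RI(\rho)-R,\quad\Phi_n=0 .
\end{equation}

\subsection{Main results}

We first fix the spectrum and optimize everything else.

\begin{theorem}\label{r1}
Let $\rho$ be a compactly supported law on $[0,\infty)$ with mean $1$, and let $\lambda_-=\inf(\operatorname{supp}\rho\cap(0,\infty))$. The supremum of $\RV$ over all block ensembles with spectrum $\rho$, with any number of blocks, is
\[
\min\Big\{\RI(\rho),\ \frac{\snr}{2(1+\snr\,\lambda_-)}\Big\}.
\]
\end{theorem}

For row-orthogonal matrices, $\rho=\delta_1$, no block structure improves on $R_0$. The ranking of the examples of \cite{hou} is even reversed. At $\snr=15$ the flat spectrum stays at $0.68$ bits, whereas the spectrum $\frac12\delta_{1/2}+\frac12\delta_{3/2}$ rises from $0.66$ to $1.27$ bits. Approaching capacity requires two things. The spectrum must tend to $\delta_1$, and its lower edge must be at most $1/\ln(1+\snr)-1/\snr+o(1)$, where the constant is less than $1/2$.

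Among the spectra meeting both conditions, we now find the best one. Let
\[
\kappa=\frac C{R_0}-1>0,\qquad f(u)=\phi_C(e^u),\qquad I=\int_0^{2C}\sqrt{f(u)}\,du .
\]
The function $f$ is concave and vanishes at $0$ and $2C$. For a centered law $\nu$ with non-decreasing quantile function $\xi$ and variance $X\in(0,1)$, put
\begin{equation}\label{cost}
\omega(p)=\int_p^1\xi,\qquad Y=\int_0^1\omega^{-1/2},\qquad \mathcal K(\nu)=\frac{I^2\,Y^2}{4\kappa(1-X)} .
\end{equation}
Since $\omega$ is concave, $Y$ is finite. For all other laws put $\mathcal K(\nu)=\infty$.

\begin{theorem}\label{r2}
Fix $\snr$. Consider block ensembles whose SE at rate $C-\Delta$ ends within $n=n(\Delta)$ rounds, with $\Delta\to0$. Let $\nu_\Delta$ be the law of $R_0(\lambda-1)/\sqrt\Delta$ for $\lambda\sim\rho$.
\begin{itemize}
\item[(i)] The laws $\nu_\Delta$ are tight. If $\nu_\Delta\to\nu$ weakly, then $\liminf n\Delta^{3/2}\ge\mathcal K(\nu)$.
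\item[(ii)] If $\mathcal K(\nu)<\infty$, there are such ensembles for all small $\Delta$, with at most $n$ blocks, $\nu_\Delta\to\nu$ and $n\Delta^{3/2}\to\mathcal K(\nu)$.
\item[(iii)] $\mathcal K(\nu)\ge\pi I^2/\kappa$, with equality if and only if $\nu$ is
\[
\nu_*(d\xi)=\frac{8}{3\pi}\,\frac{d\xi}{(1+\xi^2)^3}.
\]
\end{itemize}
Consequently, the supremum $R_K^*$ of $\RV$ over ensembles with at most $K$ blocks satisfies
\[
C-R_K^*=(1+o_K(1))\Big(\frac{\pi I^2}{\kappa K}\Big)^{2/3},
\]
and every family whose gap has these asymptotics has rescaled spectrum tending to $\nu_*$.
\end{theorem}

The law $\nu_*$ is that of a Student variable with five degrees of freedom divided by $\sqrt5$. It does not depend on $\snr$. The optimal spectrum has width of order $K^{-1/3}$, and exactly one third of the gap to capacity is spent on being non-flat. At their best width, a uniform shape replaces the factor $\pi$ in (iii) by $3\pi^2/8$, and a symmetric two-point shape replaces it by $3\sqrt3$. At $\snr=15$ one finds $\pi I^2/\kappa\approx3.24$. The derivation also shows that a spectrum with upper edge $1+O(\Delta)$, such as that of a band matrix, needs at least of order $\Delta^{-2}$ rounds.

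The last result shows that these limits are not tied to Algorithm~1.

\begin{theorem}\label{r3}
Fix a block ensemble.
\begin{itemize}
\item[(i)] If SE ends, in particular if $R<\RV$, then the SER of Algorithm~1 tends to $0$ in probability.
\item[(ii)] Let $R>\RV$. Consider any decoder that knows $\bv y$ and the $\bv F_k$, has unlimited computing power, and accesses the $\bv O_k$ only through $o(M/\ln N)$ adaptive products with $\bv O_k$ or $\bv O_k^\intercal$. Its SER is at least $\min_kr_k-o(1)$ with probability tending to $1$.
\end{itemize}
\end{theorem}

Since $\bv A\bv A^\intercal$ is known in advance, part (ii) covers VAMP and AMP with arbitrary denoisers and spectral filters, run for $o(M/\ln N)$ iterations.

\subsection{Derivation of Result \ref{r1}}

An auxiliary lemma reduces ensembles to schedules.

\begin{lemma}\label{l1}
(i) If SE at rate $R$ ends within $n$ rounds, then some schedule of length $n$ with the same spectrum supports $R$. Its variables can be taken to be non-decreasing functions of a uniform $p\in[0,1]$.

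(ii) If a schedule of length $n$ supports $R$, then some ensemble with at most $n$ blocks and the same spectrum has $\RV\ge R$.
\end{lemma}

\begin{proof}
(i) Let $\bv T^{(k)}=\snr\,\bv T_{J_k}$. Summing the conditions $R_i(J_{k-1})>R$ over the blocks removed in round $k$, with weights $\tr\bv S_i$, gives
\[
\tfrac12\Big(M-\tr\big[\bv T^{(k)}(\bv T^{(k-1)})^{-1}\big]\Big)\ge\frac R\snr\tr\big(\bv T^{(k-1)}-\bv T^{(k)}\big)-o(M).
\]
Let $t_k(i)$ be the eigenvalues of $\bv T^{(k)}$ in increasing order. Weyl's inequality gives $t_{k-1}(i)\ge t_k(i)$. The trace of a product of two symmetric matrices is smallest when their eigenvalues are paired in opposite order, so the trace on the left is at least $\sum_it_k(i)/t_{k-1}(i)$. A subsequential limit of the quantile functions, which exists by Helly's theorem, satisfies \eqref{surplus}.

(ii) Discard the stages with $t_{k-1}=t_k$ almost surely. Let the $\bv S_k$ be diagonal, with entries $(t_{k-1}-t_k)/\snr$ evaluated along a typical i.i.d.\ sequence of rows. If $k=\min J$, then $\bv T_J\preceq\bv T_{\{k,\dots,n\}}$. Hence $R_k(J)\ge R_k(\{k,\dots,n\})\ge R$ by \eqref{surplus}.
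\end{proof}

\begin{proof}[Derivation of Result \ref{r1}]
Lemma~\ref{l1} and \eqref{dissip} give $\RV\le\RI(\rho)$. Next, for $\lambda'<\lambda_-$, let $\bv P$ project on the eigenvalues of $\bv S=\sum_k\bv S_k$ below $\lambda'$. Then $\tr(\bv P\bv S_k)\le\tr(\bv P\bv S)=o(M)$, so $R_k(J_0)\le1/(2(\sigma^2+\lambda_-))$ for all $k$. This proves the upper bound.

Conversely, let $R$ be strictly below both quantities, and take $t_0=1+\snr\,\lambda$ with $\lambda\sim\rho$ on an atomless space. Choose a set of \emph{seed} rows, of positive probability, on which $1<t_0<\snr/(2R)$. Take it so small that $\phi_R(t_0)$ still has a positive integral over the other rows, the \emph{bulk}. Lowering the seeds to $1$ in one step yields a surplus $g_0>0$.

Lower each bulk row to $1$ in $m$ equal steps of $\ln t$, and let $g_j$ be the total surplus of step $j$. The total dissipation is $O(1/m)$, so $\sum_{j=1}^mg_j>0$ for some $m\ge2$. Split the bulk into $G\ge m$ identically distributed groups, and let group $i$ make its $j$-th step at stage $i+j-1$. Stages $m,\dots,G$ have surplus $G^{-1}\sum_{j=1}^mg_j>0$. Each of the other $2(m-1)$ stages has surplus at least $-G^{-1}\sum_{j=1}^m|g_j|$. Give each of them an equal share of the seeds. For $G$ large, \eqref{surplus} holds at all stages, and Lemma~\ref{l1}(ii) concludes.
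\end{proof}

\subsection{Derivation of Result \ref{r2}}

Throughout, $R=C-\Delta$. With $j(t)=\frac12(t/\tau-1-\ln(t/\tau))\ge0$ we have the identity
\begin{equation}\label{taylor}
\phi_R(t)=\Delta-\Big(\frac R\snr-\frac1{2\tau}\Big)(t-\tau)-j(t).
\end{equation}
For $\Delta=0$ the coefficient of $t-\tau$ is $-\kappa/(2\tau)$.

\begin{proof}[Part (i)]
Take the monotone schedule of Lemma~\ref{l1}(i), and put $u_k=\ln t_k$ and $D=\sum_kd_k$. By \eqref{dissip} and \eqref{taylor},
\begin{equation}\label{budget}
\E j(t_0)+D\le\Delta,\qquad \Phi_k\le\Delta .
\end{equation}

\emph{Compactness.} The quantile function of $\nu_\Delta$ is $\xi_\Delta=(t_0-\tau)/(2\tau\sqrt\Delta)$, which has mean zero. Let $\omega_\Delta(p)=\int_p^1\xi_\Delta$. For a constant $c>0$,
\[
j(t_0)/\Delta\ge c\min\{\xi_\Delta^2,\ |\xi_\Delta|/\sqrt\Delta\}.
\]
By \eqref{budget}, the $\xi_\Delta$ are therefore uniformly integrable as $\Delta\to0$, which gives tightness. If $\nu_\Delta\to\nu$, then $\xi_\Delta\to\xi$ almost everywhere and in $L^1$. Thus $\nu$ is centered and $\omega_\Delta\to\omega$ uniformly. Moreover $j(t_0)/\Delta\to\xi^2$ almost everywhere, so Fatou's lemma gives
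\begin{equation}\label{D}
\limsup D/\Delta\le1-X .
\end{equation}

\emph{Width of the front.} Fix $\varepsilon>0$ so small that $f$ decreases on $[2C-\varepsilon,\infty)$. The rows with $u_k\le2C-\varepsilon$ form an initial interval of length $p_k$. Let $w_k=\int_0^{p_k}f(u_k)$. We have $\phi_C\le\phi_R$ on $[1,\infty)$, and $f(u_k)\ge f(u_0)$ for $p>p_k$. Using \eqref{taylor} and \eqref{budget},
\begin{equation}\label{width}
w_k\le\Phi_k-\int_{p_k}^1f(u_0)\le2\Delta+\kappa\sqrt\Delta\,\omega_\Delta(p_k).
\end{equation}

\emph{Progress of the front.} Let $G(u)$ be the integral of $\sqrt f$ over $[0,u]\cap[\varepsilon,2C-\varepsilon]$. Put $I_\varepsilon=G(2C)$ and $s_k=1-\E G(u_k)/I_\varepsilon$. Below, implied constants may depend on $\varepsilon$. The rows with $u_k\in[\varepsilon,2C-\varepsilon]$ have measure $O(w_k)$, so $s_k=p_k+O(\sqrt\Delta)$. Also $s_n=1$, and $s_0\to0$ by \eqref{budget}.

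Choose $\varepsilon'\le\varepsilon/2$ small, and split the rows according to the jump $\delta=u_{k-1}-u_k$.
\begin{itemize}
\item The rows with $\delta>\varepsilon'$ have measure at most $d_k/\psi(\varepsilon')$.
\item If $\delta\le\varepsilon'$, then $G(u_{k-1})-G(u_k)$ vanishes unless $u_k\in[\varepsilon/2,2C-\varepsilon]$. In that case it is at most $(2+\varepsilon)\sqrt{f(u_k)\psi(\delta)}$. Indeed, $f$ is continuous and positive there, and $\psi(\delta)\sim\delta^2/4$.
\end{itemize}
By Cauchy--Schwarz,
\begin{equation}\label{speed}
I_\varepsilon(s_k-s_{k-1})\le(2+\varepsilon)\sqrt{w_kd_k}+O(d_k).
\end{equation}
In particular the mesh of $(s_k)$ tends to $0$. For small $\Delta$, \eqref{width} gives $w_k\le\kappa\sqrt\Delta\,(\omega(s_k)+\varepsilon)$. Divide \eqref{speed} by $\sqrt{\omega(s_k)+\varepsilon}$, sum over $k$, and use $\sum_k\sqrt{d_k}\le\sqrt{nD}$. Along a subsequence with $n\Delta^{3/2}\to a<\infty$, \eqref{D} yields
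\[
I_\varepsilon\int_0^1(\omega+\varepsilon)^{-1/2}\le(2+\varepsilon)\sqrt{\kappa a(1-X)} .
\]
Letting $\varepsilon\to0$ shows that $0<X<1$ and $a\ge\mathcal K(\nu)$.
\end{proof}

If the spectrum has upper edge $1+O(\Delta)$, then \eqref{width} gives $w_k=O(\Delta)$. Summing \eqref{speed} then gives $n\ge c\Delta^{-2}$, as announced. A band matrix whose largest eigenvalue is $\vartheta\le3/2$ has a fraction at least $1-1/\vartheta$ of its eigenvalues at or below $\vartheta/2$. So \eqref{budget} forces $\vartheta=1+O(\Delta)$ for such matrices.

\begin{proof}[Part (ii)]
Approximate $\xi$ in $L^2$ by centered non-decreasing functions that are smooth on $[0,1]$. Then $X$ converges. So does $Y$, by dominated convergence, because $\omega(p)\ge\min(p,1-p)\max\omega$. By a diagonal argument we may assume that $\omega$ is smooth. Fix $\varepsilon\in(0,1-X)$.

\emph{The profile.} Let $U:[0,1]\to[0,2C]$ be the smooth increasing bijection with $U'$ proportional to $\sqrt{f(U)+\varepsilon}$. Put $E_0=\frac14\int U'^2$ and $H_0=\int f(U)$. A change of variables gives
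\begin{equation}\label{EH}
E_0H_0\le\tfrac14\Big(\int_0^{2C}\sqrt{f+\varepsilon}\Big)^2 .
\end{equation}
With $\zeta=\Delta^{3/5}$ and $b=(1-X-\varepsilon)/Y$, define for $s\in[0,1]$
\[
w(s)=\kappa\sqrt\Delta\,(\omega(s)+\zeta),\qquad e(s)=b\Delta\,(\omega(s)+\zeta)^{-1/2}.
\]
Let $u(s)$ be the root near $2C$ of $\phi_R(e^{u})=w'(s)+e(s)$. Since $e=O(\Delta^{7/10})$ and $e'=O(\Delta^{1/10})$, \eqref{taylor} gives, uniformly in $s$,
\begin{equation}\label{u}
e^{u(s)}=\tau+2\tau\sqrt\Delta\,(\xi(s)+o(1)),\qquad u'(s)=o(1).
\end{equation}
Put $H(u)=\int_0^1\phi_R(e^{uU(z)/2C})\,dz$ and $\ell(s)=w(s)/H(u(s))$. Then $H(u(s))\to H_0>0$ uniformly, and $\ell$ and $\ell'$ are $O(\sqrt\Delta)$.

Index the rows by $p\in[-\ell(0),1]$ with Lebesgue measure, which we normalize at the end. At time $s$, give row $p$ the logarithmic level
\[
V(s,p)=\begin{cases}0,&p\le s-\ell(s),\\ u(s)\,U(z)/2C,\quad z=1-(s-p)/\ell(s),& s-\ell(s)\le p\le s,\\ u(p),&p\ge s.\end{cases}
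\]
This function is continuous. Since $\min U'>0$, in the middle range we have $\partial_sV=-(1+o(1))U'(z)/\ell(s)$ uniformly. So $V$ is non-increasing in $s$. By construction, the potential at time $s$ is
\[
\Phi(s)=w(s)+\int_s^1(w'+e)=w(1)+\int_s^1e .
\]

\emph{The stages.} A stage from time $s$ to time $s'$ lowers the potential by $\int_s^{s'}e$. By $\psi(u)\le u^2/4$ and Cauchy--Schwarz, its dissipation is at most
\[
\tfrac14(s'-s)\int_s^{s'}\!\!\int(\partial_sV)^2dp=(1+o(1))(s'-s)\int_s^{s'}h\,e,
\]
where
\[
h:=\frac{E_0H_0}{w\,e}=\frac{E_0H_0}{\kappa b\,\Delta^{3/2}\sqrt{\omega+\zeta}} .
\]
Cut $[0,1]$ into intervals with $\int h=1-\varepsilon$, the last one possibly shorter. They have length $O(\Delta^{3/2})=o(\zeta)$, so $h$ is constant on each up to a factor $1+o(1)$. Hence \eqref{dissip} holds on each of them. Their number is at most
\begin{equation}\label{count}
1+\frac{E_0H_0\,Y^2}{\kappa(1-\varepsilon)(1-X-\varepsilon)}\,\Delta^{-3/2}.
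\end{equation}

At time $1$, the rows above level $1$ have measure $\ell(1)=O(\Delta^{11/10})$. Lower them all in one last stage. To pay for this, add reserve rows of measure $O(\Delta^{11/10})$ at a fixed level in $(1,\snr/2C)$, and lower them in that same stage.

\emph{The power.} We have $\int w'=0$ and $\int e\le bY\Delta$. By \eqref{u}, $\int_0^1j(e^u)=(X+o(1))\Delta$. Thus \eqref{taylor} gives
\[
\Big(\frac R\snr-\frac1{2\tau}\Big)\int_0^1(e^{u}-\tau)=\Delta-\int_0^1e-\int_0^1j(e^u)\ge(\varepsilon-o(1))\Delta .
\]
The remaining rows have measure $o(\Delta)$, so the mean initial level exceeds $\tau$, by $O(\Delta)$. Add a measure $O(\Delta)$ of idle rows, with $t\equiv1$, to make the mean exactly $\tau$, and normalize. Neither operation affects \eqref{surplus}.

We have built a schedule that supports $C-\Delta$, and by \eqref{u} its rescaled spectrum tends to $\nu$. Apply Lemma~\ref{l1}(ii), with $\Delta-\Delta^2$ in place of $\Delta$ so that the inequalities in SE are strict. Letting $\varepsilon\to0$ slowly in \eqref{EH} and \eqref{count} gives $\limsup n\Delta^{3/2}\le\mathcal K(\nu)$. Part (i) gives the reverse bound.
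\end{proof}

\begin{proof}[Part (iii) and the consequence]
Let $z=(\max\omega)^{-1/2}$. By Cauchy--Schwarz and $\int_0^1(x^{-1/2}-1)^{1/2}dx=\pi/4$,
\[
X(Y-z)\ge\Big(\int_0^1|\omega'|\sqrt{\omega^{-1/2}-z}\Big)^2=\frac{\pi^2}{4z^3}.
\]
Since $z^3(Y-z)\le27Y^4/256$, we get $Y^2\ge8\pi/\sqrt{27X}$. Since $\sqrt X(1-X)\le2/\sqrt{27}$, we get $Y^2/(4(1-X))\ge\pi$.

Equality requires $X=1/3$, $Y=4z/3$, and $\omega'^2$ proportional to $\omega^{-1/2}-z$. On the strictly monotone parts of $\omega$, write $\omega=z^{-2}\sin^4\theta$ with $\theta\in(0,\pi)$. Then $\omega'=a\cot\theta$ for some $a>0$, and $dp$ is proportional to $\sin^4\theta\,d\theta$. The average of $\omega^{-1/2}$ over these parts is $4z/3$. As $Y=4z/3$, there is no plateau at the maximum. So $\xi=-a\cot\theta$, where $\theta$ has density $\frac8{3\pi}\sin^4\theta$. Then $X=a^2/3$ forces $a=1$, that is, $\nu=\nu_*$. Conversely, $\nu_*$ has $X=1/3$ and $Y^2=8\pi/3$.

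Part (ii) with $\nu=\nu_*$ gives the upper bound on $C-R_K^*$. An ensemble with at most $K$ blocks ends within $K$ rounds at rate $\RV-1/K$. Applying (i) and (iii) along subsequences gives the lower bound and the convergence of the spectrum.
\end{proof}

\subsection{Derivation of Result \ref{r3}}

Write $\bv v_k=\bv x_k/\sqrt{L_k}$, so that $\bv A_k\bv x_k=\sqrt{N_k}\,\bv F_k\bv O_k\bv v_k$. Note that $L=o(M)$ and $M=o(N_k)$. For a given $J$, put
\[
\bv T=\bv T_J,\qquad \bv y_J=\bv z+\sum_{k\in J}\bv A_k\bv x_k,\qquad \bv m_k=\bv F_k^\intercal\bv T^{-1}\bv y_J,\qquad a_k=\lim\frac{\tr(\bv S_k\bv T^{-1})}M .
\]
By \eqref{Rk},
\begin{equation}\label{gamma}
\frac{a_kM}{2L_k\ln B}\to\frac{R_k(J)}R .
\end{equation}

\begin{proof}[Part (i)]
Suppose first that the residual is exactly $\bv y_J$. Represent each $\bv O_i\bv v_i$ as a normalized gaussian vector. The law of large numbers then shows that $\|\bv m_k\|^2$ and $\sqrt{N_k}\,\bv m_k\cdot\bv O_k\bv v_k$ are both $(a_k+o(1))M$ in probability.

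Given $\bv x$, $\bv z$ and all the $\bv O_i\bv v_i$, the part of $\bv O_k^\intercal\bv m_k$ orthogonal to $\bv v_k$ has a uniform direction. With $\gamma=a_kM/L_k$, the scores $\sqrt B\,\bv O_k^\intercal\bv m_k$ therefore have the law of
\[
(1+o(1))\gamma\,\bv x_k+(1+o(1))\sqrt\gamma\,\bv g,\qquad \bv g\sim\mathcal N(0,\bv I),
\]
where the $o(1)$ are random scalars. If $R_k(J)>R$, then \eqref{gamma} shows that the true entry wins by a margin $c\ln B$ in all but $o(L)$ sections.

It remains to control earlier errors. For fixed unit vectors, $\bv w^\intercal\bv A_k\bv u$ is subgaussian with variance proxy $O(1/L)$. A union bound over nets of size $e^{O(M)}$ shows that, with probability tending to $1$,
\[
\|\bv A_k\bv u\|^2\le O(M/L)\,\|\bv u\|^2\quad\text{for all $\bv u$ with at most $2L$ non-zero entries.}
\]
If the earlier rounds made $o(L)$ errors, then $\|\bv r-\bv y_J\|^2=o(M)$. Apply the same bound to the transpose, choosing the most perturbed column in each section. The squared perturbations of these scores sum to $o(M^2/L)=o(L\ln^2B)$. So only $o(L)$ further sections lose their margin. Induction on the rounds concludes.
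\end{proof}

\begin{proof}[Part (ii)]
Choose $J\ne\emptyset$ with $R_k(J)<R$ for all $k\in J$. Reveal the other blocks to the decoder and fix its internal randomness. From now on $\bv y=\bv y_J$ and $k$ ranges over $J$. We show that only $o(L)$ of these sections are decoded correctly. By \eqref{gamma}, there are $\varepsilon>0$ and $\eta<1$ such that, for every sufficiently small fixed $\delta<\min(\varepsilon^2/32,1/8)$ and all large $L,B$,
\begin{equation}\label{margin}
(\sqrt{a_k}+\varepsilon)^2M\le2\eta^2(1-2\delta)^2L_k\ln B\qquad\text{for all }k .
\end{equation}

\emph{Step 1: the transcript.} By Gram--Schmidt, we may assume that step $j$ reveals a pair $\bv w_j=\bv O_{k(j)}\bv u_j$, where within each block the $\bv u_j$ are orthonormal. A \emph{forward} step chooses $\bv u_j$, and a \emph{backward} step chooses $\bv w_j$. After adding steps, we may also assume the following:
\begin{itemize}
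\item the block and type of each step are fixed in advance;
\item the first $|J|$ steps are backward queries along the $\bv m_k$;
\item each output $\hat{\bv x}_k$ lies in the span of the $\bv u_j$ of its block.
\end{itemize}
The number of steps is still $q=o(M/\ln N)$. Put $\theta_j=\bv u_j\cdot\bv v_{k(j)}$. The squared fraction of correct sections in a block is at most $\sum_j\theta_j^2$. It suffices to show that this sum is at most $2\delta$ with probability tending to $1$.

Let $\E_{\bv y}$ refer to the experiment in which $\bv x$ and the $\bv O_k$ are independent and the decoder is run on a fixed input $\bv y$. There each answer is uniform on the unit sphere orthogonal to the previous vectors on its side. An event $\mathcal E$ depending on $\bv y$, $\bv x$ and the first $t$ steps has true probability
\begin{equation}\label{lik}
\mathbb P(\mathcal E)=\int d\bv y\ \E_{\bv y}\big[\mathbf 1_{\mathcal E}\,\Lambda_t(\theta)\big],\qquad
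\Lambda_t(\theta):=\E\,n_\sigma\Big(\bv y-\sum_k\sqrt{N_k}\,\bv F_k\bv z_k\Big).
\end{equation}
Here $n_\sigma$ is the density of the noise, and the inner expectation is over
\[
\bv z_k=\sum_{j\le t,\,k(j)=k}\theta_j\bv w_j+\sqrt{1-b_k}\,\boldsymbol\zeta_k,\qquad b_k=\sum_{j\le t,\,k(j)=k}\theta_j^2,
\]
with the $\boldsymbol\zeta_k$ independent uniform unit vectors orthogonal to those $\bv w_j$.

For a large constant $c_0$, the vector $\bv y$ lies in $\mathcal B=\{\|\bv y\|^2\le c_0M\}$ with probability tending to $1$. This ball has volume $e^{O(M)}$, and $\Lambda_t\le e^{O(M)}$. At a backward step, $\E_{\bv y}[e^{N_{k(j)}\theta_j^2/4}\mid\text{past},\bv x]\le2$. Hence, for a large constant $c_1$, with probability tending to $1$,
\begin{equation}\label{back}
\sum_{j\text{ backward}}N_{k(j)}\theta_j^2\le c_1M .
\end{equation}
The backward steps thus contribute $o(1)$ to $\sum_j\theta_j^2$.

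For a forward step $t+1$, let $\mathcal E_t$ be the event that $\bv y\in\mathcal B$, that \eqref{back} holds up to step $t$, and that the sum of $\theta_j^2$ over forward steps first exceeds $\delta$ at step $t+1$. The vector $\bv u_{t+1}$ is determined by $\bv y$ and the first $t$ steps, so \eqref{lik} applies. We prove that $\mathbb P(\mathcal E_t)\le e^{-cM}$ uniformly in $t$, which finishes the proof.

\emph{Step 2: discretization and tilting.} For $\bv y\in\mathcal B$ and $\|\theta\|^2\le1/2$, the function $\ln\Lambda_t$ is $O(N)$-Lipschitz in $\theta$. Cover the values of $(\theta_1,\dots,\theta_t)$ allowed by $\mathcal E_t$ by an $N^{-2}$-net, of size $(3N^2)^t=e^{o(M)}$. Fix a point $\vartheta$ of the net; it satisfies $\|\vartheta\|^2\le2\delta$. Write $i\prec j$ if $i<j$ and $k(i)=k(j)$. For backward $j\le t$ put
\[
s_j=\sqrt{N_{k(j)}}\,\vartheta_j,\qquad \beta_j=\sum_{i\prec j}\vartheta_i^2,\qquad \mu_j=\frac{s_j}{1-\beta_j},\qquad H=\sum_j\frac{s_j^2}{2(1-\beta_j)}=O(M).
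\]
Let $\bv s^{(k)}$ collect the $s_j$ of block $k$.

Under $\E_{\bv y}$, generate answer $j$ by projecting and normalizing an independent standard gaussian vector $\bv g_j$. For backward $j$,
\[
\bv g_j\cdot\bv v_{k(j)}=\chi_j\theta_j+\sum_{i\prec j}(\bv g_j\cdot\bv u_i)\,\theta_i,
\]
where $\chi_j$ is the norm of the projection. The $\chi_j$ and the $\bv g_j\cdot\bv u_i$ are independent of each other, of the transcript and of $\bv x$. The latter are standard gaussian, and $\E\chi_j=(1+o(1))\sqrt{N_{k(j)}}$. Define
\[
Z=\exp\sum_{j\le t\text{ backward}}\big(\mu_j\,\bv g_j\cdot\bv v_{k(j)}-\mu_j^2/2\big),\qquad\text{so that }\E_{\bv y}Z=1 .
\]
Integrate the gaussians exactly and apply Jensen's inequality to the $\chi_j$. When $\|\theta-\vartheta\|\le N^{-2}$, the conditional mean of $Z$ given the transcript and $\bv x$ is at least
\[
\exp\Big(\sum_j\big[\mu_js_j-\mu_j^2(1-\beta_j)/2\big]-o(M)\Big)=e^{H-o(M)} .
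\]
So the contribution of $\vartheta$ to $\mathbb P(\mathcal E_t)$ is at most
\begin{equation}\label{cell}
e^{-H+o(M)}\int_{\mathcal B}d\bv y\ \E_{\bv y}\big[\Lambda_t(\vartheta)\,Z\,\mathbf 1_{\mathcal H}\big],\qquad\mathcal H=\Big\{\sum_{j\le t+1}\theta_j^2>\delta\Big\}.
\end{equation}
We bound this by $e^{-cM}$ in two cases.

\emph{Step 3: some $\|\bv s^{(k)}\|$ exceeds $(\sqrt{a_k}+\varepsilon)\sqrt M$.} In the definition of $\Lambda_t(\vartheta)$, write $\sum_k\sqrt{N_k}\bv F_k\bv z_k=\bv e+\boldsymbol\Xi$, where $\boldsymbol\Xi$ is the part coming from the $\boldsymbol\zeta_k$. Let $\tilde{\bv y}=\bv T^{-1}\bv y$. Because the $\bv m_k=\bv F_k^\intercal\tilde{\bv y}$ were queried first,
\[
\tilde{\bv y}\cdot\boldsymbol\Xi=0,\qquad \tilde{\bv y}\cdot\bv e\le\sum_k\|\bv m_k\|\|\bv s^{(k)}\| .
\]
Use the identities
\[
n_\sigma(\bv a)=e^{-\tilde{\bv y}\cdot\bv a+\sigma^2\|\tilde{\bv y}\|^2/2}\,n_\sigma(\bv a-\sigma^2\tilde{\bv y}),\qquad \tilde{\bv y}\cdot\bv y=\sigma^2\|\tilde{\bv y}\|^2+\sum_k\|\bv m_k\|^2 .
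\]
If $P$ denotes the supremum of the density of $\boldsymbol\Xi$ plus independent noise, they give
\[
\Lambda_t(\vartheta)\le P\exp\Big(-\tfrac12\bv y^\intercal\bv T^{-1}\bv y+\sum_k\big[\|\bv m_k\|\|\bv s^{(k)}\|-\tfrac12\|\bv m_k\|^2\big]\Big).
\]

The vector $\boldsymbol\Xi$ depends on at most $M$ coordinates of each $\boldsymbol\zeta_k$. On the sphere of radius $\sqrt n$ in $\mathbb R^n$, the marginal density of $M$ coordinates is
\[
\frac{\Gamma(n/2)}{\Gamma((n-M)/2)\,(\pi n)^{M/2}}\Big(1-\frac{\|\bv a\|^2}n\Big)^{(n-M-2)/2}\le(2\pi)^{-M/2}e^{-(1-\frac{M+2}n)\|\bv a\|^2/2}.
\]
At the cost of a factor $e^{o(M)}$, we may thus replace $\boldsymbol\Xi$ plus noise by a gaussian vector with covariance at least $(1-2\delta)\bv T'$. Here $\sigma^2\bv I\preceq\bv T'\preceq\bv T$, and $\bv T-\bv T'$ has rank at most $t$. Therefore $P\le e^{2\delta M+o(M)}\det(2\pi\bv T)^{-1/2}$, and \eqref{cell} is at most
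\[
e^{2\delta M+o(M)}\ \E_{\bv y\sim\mathcal N(0,\bv T)}\exp\Big(-\tfrac12\sum_k\big(\|\bv s^{(k)}\|-\|\bv m_k\|\big)^2\Big).
\]
Under this law, $\|\bv m_k\|$ is a $1$-Lipschitz function of a standard gaussian vector, with mean at most $(\sqrt{a_k}+o(1))\sqrt M$. By gaussian concentration the display is at most $e^{(2\delta-\varepsilon^2/8+o(1))M}$, as required.

\emph{Step 4: all $\|\bv s^{(k)}\|$ are at most $(\sqrt{a_k}+\varepsilon)\sqrt M$.} We can write $Z=\prod_le_{l,i(l)}$, where $i(l)$ is the symbol sent in section $l$ and $e_{l,i}=\exp(\sqrt{\gamma_k}\,G_{l,i}-\gamma_k/2)$ for $l$ in block $k$. The $G_{l,i}$ are i.i.d.\ standard gaussians built from the backward vectors $\bv g_j$. By \eqref{margin}, $\gamma_k=L_k^{-1}\sum_{k(j)=k}\mu_j^2\le2\eta^2\ln B$. Put
\[
Z_l=B^{-1}\sum_ie_{l,i},\qquad Z_l^*=B^{-1}\max_ie_{l,i}.
\]
Then $\E Z_l=1$. Bounding the maximum by the $\ell^{1/\eta}$ norm and using Jensen's inequality gives $\E Z_l^*\le B^{-(1-\eta)^2}$.

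On $\mathcal H$, for some block $k$, a $\frac12$-net of the unit sphere in the span of its $\bv u_j$ contains a vector $\bv u$ with $\bv u\cdot\bv v_k\ge\delta_1:=\frac12\sqrt{\delta/K}$. The net has at most $5^q$ points. Let $\delta_2=\delta_1^2/4$. At most $L_k/\delta_2$ entries of $\bv u$ have modulus at least $\delta_1/(2\sqrt{L_k})$. The other entries contribute at most $\delta_1/2$ to $\bv u\cdot\bv v_k$. By Cauchy--Schwarz, at least $\delta_2L_k$ of the large entries lie in the support of $\bv x_k$.

Hence $\mathcal H$ is covered by at most $K5^q2^{L/\delta_2}=e^{o(M)}$ events, chosen independently of $\bv x$, each of which prescribes the symbols of $\lceil\delta_2L_k\rceil$ sections of some block $k$. Averaging over $\bv x$ alone,
\[
\E_{\bv x}[Z\mathbf 1_{\mathcal H}]\le e^{o(M)}\,W,\qquad W:=\sum_k\sum_{Q}\ \prod_{l\in Q}Z_l^*\prod_{l\notin Q}Z_l,
\]
where $Q$ ranges over the sets of $\lceil\delta_2L_k\rceil$ sections of block $k$. The variable $W$ depends only on the backward vectors $\bv g_j$. Since $2^L=e^{o(M)}$, we have $\E W\le e^{-cM}$ for some $c>0$.

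It remains to average $\Lambda_t(\vartheta)$ with the backward vectors $\bv g_j$ held fixed. At a forward step, $\bv w_j$ is uniform, so the conditional mean of $\Lambda_j(\vartheta)$ is $\Lambda_{j-1}(\vartheta)$. At a backward step,
\[
\Lambda_{j-1}(\vartheta)=\int p_j(a)\,\Lambda_j(\vartheta_1,\dots,\vartheta_{j-1},a)\,da,
\]
where $p_j$ is the density of one coordinate on a sphere of radius $\sqrt{1-\beta_j}$ in dimension $(1-o(1))N_{k(j)}$. Restrict the integral to $|a-\vartheta_j|\le N^{-2}$. Since $\vartheta_j=o(1)$, the formula for the marginal density and the Lipschitz bound give
\[
\Lambda_j(\vartheta)\le N^3\exp\Big((1+o(1))\frac{s_j^2}{2(1-\beta_j)}\Big)\Lambda_{j-1}(\vartheta).
\]
The conditional mean of $\Lambda_t(\vartheta)$ is thus at most $e^{H+o(M)}\Lambda_0$. As $\Lambda_0$ is a probability density in $\bv y$, \eqref{cell} is at most $e^{o(M)}\E W\le e^{-cM+o(M)}$. Summing over the net and over $t\le q$ completes the proof.
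\end{proof}

\section{Perspectives}

Result~\ref{r2} uses only two features of the problem: the quadratic cost of a non-flat spectrum, and the quadratic dissipation of a decoding step. This suggests that $\nu_*$ is also optimal at finite section size and for other memoryless channels, with different constants, but we have not proved it. The best threshold for a fixed spectrum and a fixed number of blocks is, by Lemma~\ref{l1}, an optimization over schedules, and solving it numerically would give designs for small $K$. Finally, Result~\ref{r3} concerns decoders that use the Haar factors as black boxes. Whether the same thresholds hold for all polynomial-time decoders remains open.

\end{document}
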